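\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\sD}{\mathsf{D}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\co}{co}

\title{\textbf{Null controllability of Stokes equations with memory:\\ optimal conditions on the kernel and a critical length}}
\author{Claude}
\date{Autonomous unpublished manuscript}

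\begin{document}
\maketitle

\begin{abstract}
We consider the three-dimensional Stokes equations with an arbitrary integrable convolution kernel in the viscous term. A scalar Volterra equation associates a length $\rho\in[0,\infty]$ with the kernel and the final time. Boundary null controllability fails in every smooth bounded domain if and only if $\rho=0$, and then no nonzero compactly supported datum can be steered to zero. It holds in every such domain if and only if $\rho=\infty$. A convex domain $\Omega$ controlled on its whole boundary has a critical length $\ell(\Omega)$, equal to the radius for a ball: null controllability holds if $\rho>\ell(\Omega)$ and fails if $\rho<\ell(\Omega)$. For nonzero kernels that are completely monotone, or analytic on the closed time interval, only real-analytic data can be steered to zero. On the other hand, every value of $\rho$ is attained by a smooth positive kernel.
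\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^3$ be a bounded connected open set with smooth boundary and outward normal $n$, and let $T>0$. We write $Q:=\Omega\times(0,T)$, $\Sigma:=\partial\Omega\times(0,T)$ and
\[
H(\Omega):=\{w\in L^2(\Omega)^3:\nabla\cdot w=0,\ w\cdot n|_{\partial\Omega}=0\},\qquad V(\Omega):=H(\Omega)\cap H^1_0(\Omega)^3 .
\]
The scalar product and norm of $L^2(\Omega)^3$ are $(\cdot,\cdot)$ and $\|\cdot\|$, and $C,c$ stand for positive constants that may change from line to line. We put $(f*g)(t):=\int_0^tf(t-s)g(s)\,ds$.

Given a real kernel $K\in L^1(0,T)$ and non-empty open sets $\gamma\subset\partial\Omega$ and $\omega\subset\Omega$, we study the boundary control system
\begin{equation}\label{bdry}
\left\{\begin{array}{ll}
y_t-\Delta y-K*\Delta y+\nabla p=0,\quad \nabla\cdot y=0&\text{in }Q,\\
y=v1_\gamma&\text{on }\Sigma,\\
y(\cdot,0)=y^0&\text{in }\Omega,
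\end{array}\right.
\end{equation}
and the distributed control system
\begin{equation}\label{distr}
\left\{\begin{array}{ll}
y_t-\Delta y-K*\Delta y+\nabla p=v1_\omega,\quad \nabla\cdot y=0&\text{in }Q,\\
y=0&\text{on }\Sigma,\\
y(\cdot,0)=y^0&\text{in }\Omega.
\end{array}\right.
\end{equation}
A datum $y^0\in H(\Omega)$ \emph{can be steered to zero} if, for some square integrable $v$, there is a solution $y\in L^2(0,T;H^1(\Omega)^3)\cap C^0([0,T];L^2(\Omega)^3)$ with $y(\cdot,T)=0$. The system is \emph{null-controllable} if this holds for every $y^0\in H(\Omega)$.

Let $O$ be the region free of control: $O:=\Omega$ for \eqref{bdry} and $O:=\Omega\setminus\overline\omega$ for \eqref{distr}. Our negative results only use that $y\in L^2(O\times(0,T))^3$ and
\begin{equation}\label{weak}
-\iint y\cdot\Big(\psi_t+\Delta\psi+\int_t^TK(s-t)\Delta\psi(\cdot,s)\,ds\Big)dx\,dt=\int y^0\cdot\psi(\cdot,0)\,dx
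\end{equation}
for all divergence-free $\psi\in C_c^\infty(O\times[0,T])^3$. They therefore also apply to the solutions by transposition used in \cite{FMS}.

For $K=0$, both systems are null-controllable; see for instance \cite{CL}. For the heat equation with memory, approximate controllability was studied in \cite{BI,HP2,P}. Guerrero and Imanuvilov \cite{GI} disproved null controllability for $K\equiv1$. Halanay and Pandolfi \cite{HP1,HP2} did so for $C^1$ kernels such that $R(T)\ne0$, where the \emph{resolvent kernel} $R$ is defined by
\[
R+K*R=K.
\]
For memory terms of order zero, Wang, Zhang and Zuazua \cite{WZZ} described the flow when the kernel is analytic. Souza and Vanlaere \cite{SV} recently obtained non-vanishing conditions that exclude null controllability for smooth space-dependent kernels. Positive results are known for certain non-convolution kernels of order zero that decay very fast as $t\to T$; see \cite{AF}.

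In fluid mechanics, the kernel $K(t)=be^{-at}$ with $a,b>0$ describes linear Jeffreys fluids. Their approximate controllability was established in \cite{DF}, and Maity, Mitra and Renardy \cite{MMR} showed that they are not null-controllable by a localized force. For this kernel, Fern\'andez-Cara, Machado and Souza \cite[Theorem 1]{FMS} proved that some $y^0\in H(\Omega)$ cannot be steered to zero in \eqref{bdry}, even if $\gamma=\partial\Omega$. In their Section 4.2 they asked, in the setting of the heat equation, for the optimal conditions on $K$ under which this conclusion persists. The negative results just quoted give sufficient conditions only.

We answer this question for all integrable kernels. Let $e_\lambda$ be the solution to
\begin{equation}\label{mode}
e_\lambda'+\lambda e_\lambda+\lambda K*e_\lambda=0,\qquad e_\lambda(0)=1,
\end{equation}
and define
\begin{equation}\label{rho}
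F(\lambda):=e_\lambda(T),\qquad \rho=\rho(K,T):=\sup\{r\ge0:\ F(k^2)=\mathcal O(e^{-rk})\text{ as }k\to+\infty\}\in[0,\infty].
\end{equation}
Our main result is the following:

\begin{thm}\label{main}
Let $T>0$ and $K\in L^1(0,T)$. The following assertions are equivalent:
\begin{enumerate}
\item[(i)] $\rho=0$;
\item[(ii)] for every $\Omega$ and $\gamma$, system \eqref{bdry} is not null-controllable;
\item[(iii)] for every $\Omega$ and $\gamma$, no nonzero $y^0\in H(\Omega)$ with compact support in $\Omega$ can be steered to zero in \eqref{bdry}.
\end{enumerate}
Moreover, \eqref{bdry} is null-controllable for every $\Omega$ and $\gamma$ if and only if $\rho=\infty$.
\end{thm}

When $0<\rho<\infty$, the answer depends on the domain. Let $D\subset\R^3$ be a non-empty bounded convex open set, with support function $h_D(\alpha):=\sup_{x\in D}\alpha\cdot x$. Placing the origin in $D$, we call \emph{critical length} of $D$ the least number $\ell(D)$ such that
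\begin{equation}\label{ell}
|P(i\xi)|\le e^{\ell(D)|\xi|}\sup\big\{|P(\zeta)|e^{-h_D(\re\zeta)}:\ \zeta\in\C^3,\ |\im\zeta|\le|\re\zeta|\big\}
\end{equation}
for all $\xi\in\R^3$ and all polynomials $P$ on $\C^3$. We will see that it does not depend on the origin and that
\begin{equation}\label{ellbounds}
\operatorname{inradius}(D)\le\ell(D)\le\tfrac12\diam D .
\end{equation}

\begin{thm}\label{geom}
Let $T>0$ and $K\in L^1(0,T)$.
\begin{enumerate}
\item[(a)] For either system, if $O$ contains a convex open set $D$ with $\ell(D)>\rho$, then some divergence-free $y^0\in C_c^\infty(D)^3$ cannot be steered to zero.
\item[(b)] If $\gamma=\partial\Omega$ and $\rho>\ell(\co\Omega)$, where $\co\Omega$ is the convex hull, then \eqref{bdry} is null-controllable.
\item[(c)] For either system, there is $\ell^*<\infty$, depending only on $\Omega$ and the control set, such that null controllability holds whenever $\rho>\ell^*$.
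\end{enumerate}
\end{thm}

\begin{coro}\label{convex}
Let $\Omega$ be convex and $\gamma=\partial\Omega$. Then \eqref{bdry} is null-controllable if $\rho>\ell(\Omega)$, and it is not if $\rho<\ell(\Omega)$. If $\Omega$ is a ball, $\ell(\Omega)$ is its radius.
\end{coro}

The case $\rho=\ell(\Omega)$ is not decided here. For the usual kernels of viscoelasticity, we can say more about individual data:

\begin{thm}\label{analytic}
Let $K\in L^1(0,T)$ satisfy one of the following conditions:
\begin{enumerate}
\item[(H1)] $tK(t)$ extends continuously to $[0,T]$ and $R(T)\neq0$;
\item[(H2)] $K$ is real-analytic on $[0,T]$ and $K\not\equiv0$.
\end{enumerate}
Then $\rho=0$ and, for either system, every datum that can be steered to zero is real-analytic in $O$.
\end{thm}

\begin{remark}
For $K(t)=be^{-at}$ one has $R(t)=be^{-(a+b)t}$. So the conclusion of \cite[Theorem 1]{FMS} holds for \emph{every} datum that is not real-analytic in $\Omega$. More generally, (H1) holds for all nonzero completely monotone kernels in $L^1_{loc}([0,\infty))$, such as $t^{-\alpha}e^{-at}$ with $0<\alpha<1$. Indeed, $tK(t)\to0$ as $t\to0$ by monotonicity. The resolvent of such a kernel is completely monotone \cite[Chapter 5, Theorem 3.1]{GLS} and nonzero, hence positive.
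\end{remark}

Finally, smoothness and positivity of the kernel do not prevent null controllability:

\begin{thm}\label{values}
Let $K\in C^\infty([0,T])$, $r\in[0,\infty]$ and $0<\delta<T/2$. There exists $\widetilde K\in C^\infty([0,T])$ such that $\widetilde K=K$ on $[0,T-\delta]$ and $\rho(\widetilde K,T)=r$. If $K(t)=be^{-at}$ with $a,b>0$ and $\delta$ is small enough, one can take $\widetilde K>0$ on $[0,T]$.
\end{thm}

Several ideas in the proofs have antecedents. The role of $R(T)$ and the representation of the modes by Laplace integrals appear in \cite{HP1,HP2}, and the expansion in Section \ref{s:formula} is close in spirit to that of \cite{WZZ}. Without memory, the holomorphic extension of reachable states is described in \cite{MRR,DE,SW}. We write states as superpositions of exponentials, in the manner of Ehrenpreis' fundamental principle. Section \ref{s:pos} adapts the flatness approach of \cite{MRR} and the dyadic iteration of Lebeau and Robbiano \cite{LR}. The only control-theoretic result that we import is the spectral inequality of Chaves-Silva and Lebeau \cite{CL}, recalled in \eqref{spectral}.

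The plan is as follows. Section \ref{s:prel} contains estimates for the modes and the properties of $\ell$. The negative and positive parts of Theorems \ref{main} and \ref{geom} are proved in Sections \ref{s:neg} and \ref{s:pos}. Theorems \ref{analytic} and \ref{values} are proved in Section \ref{s:reg}, and Section \ref{s:com} collects comments and open questions.

\section{The modes and the critical length}\label{s:prel}

We extend $K$ by zero for $t>T$. A hat denotes the Laplace transform in time, and $\F$ the Fourier transform in space. Roots are principal ones, $\zeta\cdot\zeta'$ is bilinear on $\C^3$, and
\[
\Theta_\varepsilon:=\{z\in\C:\re z\ge2\varepsilon|z|\},\qquad\Theta:=\Theta_{1/4}.
\]

\subsection{Estimates for the modes}

Fix $\sigma_0\ge1$ such that $\int_0^Te^{-\sigma_0t}|K(t)|\,dt\le1/4$, and set
\begin{equation}\label{Lambda}
\Lambda(s):=\frac{s}{1+\widehat K(s)}\qquad(\re s\ge\sigma_0).
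\end{equation}
Then $|s|/2\le|\Lambda(s)|\le2|s|$, and $\widehat K(s)\to0$ uniformly as $\re s\to+\infty$.

Since $e_\lambda=1-\lambda(1+1*K)*e_\lambda$, the Neumann series shows that $F$ is entire. We also have $e_\lambda=e^{-\lambda t}-(\lambda e^{-\lambda t})*K*e_\lambda$. For $\lambda\in\Theta$, the $L^1(0,\infty)$ norm of $\lambda e^{-\lambda t}$ is at most $2$. Hence convolution with $(\lambda e^{-\lambda t})*K$ has norm at most $1/2$ in every $L^p$ space with weight $e^{-\sigma_0t}$. It follows that, for $\lambda\in\Theta$,
\begin{equation}\label{modebounds}
|e_\lambda(t)|\le2e^{\sigma_0t},\qquad|\lambda|\int_0^T|e_\lambda|^2dt\le C,
\end{equation}
\begin{equation}\label{series}
\lambda e_\lambda=b_0+\sum_{n\ge1}(-1)^nb_n*K^{*n},\qquad b_n(t):=\frac{\lambda^{n+1}t^n}{n!}e^{-\lambda t}.
\end{equation}

Let $A$ be the Stokes operator in $H(\Omega)$, with eigenvalues $\lambda_j\ge cj^{2/3}$ and orthonormal eigenfunctions $\phi_j$. The unique solution to \eqref{distr} is
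\begin{equation}\label{expansion}
y=\sum_j\big[(y^0,\phi_j)e_{\lambda_j}+e_{\lambda_j}*(v1_\omega,\phi_j)\big]\phi_j .
\end{equation}
By \eqref{modebounds}, it belongs to $L^2(0,T;V(\Omega))\cap C^0([0,T];H(\Omega))$ and depends continuously on $(y^0,v)$.

\subsection{Properties of the critical length}

For $q>0$ and $m\ge0$, let $\W_{q,m}:=\{w\in\C:|\im w|\le q(|\re w|-m)\}$.

\begin{lemma}\label{PL}
Let $M\ge0$ and let $\Phi$ be an entire function of exponential type with $|\Phi(w)|\le e^{M|\re w|}$ on $\W_{q,m}$. Then
\[
\log|\Phi(w)|\le Mm+\frac Mq\re\sqrt{m^2-w^2}\qquad\forall w\notin\W_{q,m}.
\]
\end{lemma}

\begin{proof}
The right hand side is continuous in $\C$ and harmonic outside $\W_{q,m}$. Since $\re\sqrt z$ is nondecreasing in $\re z$, we have $\re\sqrt{m^2-w^2}\ge|\im w|$. Thus the inequality holds on $\partial\W_{q,m}$, where $|\re w|=m+|\im w|/q$.

At infinity, the complement of $\W_{q,m}$ is asymptotic to two sectors of opening less than $\pi$. So, for $p>1/2$ close to $1/2$, the function $\re(m^2-w^2)^p$ is harmonic and bounded below there, and exceeds $c|w|^{2p}$ for large $|w|$. We add a small multiple of it to the right hand side, apply the maximum principle, and let the multiple tend to zero.
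\end{proof}

Let $D$ be a non-empty bounded convex open set and let $S_q:=\{\zeta\in\C^3:|\im\zeta|\le q|\re\zeta|\}$. We say that a complex Radon measure $\mu$ on $S_q$ \emph{represents $u$ in $D$} if
\[
\|\mu\|_D:=\int e^{h_D(\re\zeta)}d|\mu|(\zeta)<\infty\qquad\text{and}\qquad u(x)=\int e^{\zeta\cdot x}d\mu(\zeta)\quad\forall x\in D .
\]
The integral is then holomorphic, and bounded by $\|\mu\|_D$, in the connected set
\[
D_q:=\{x+ix':x\in D,\ q|x'|<\dist(x,\partial D)\}.
\]
Indeed, $\re(\zeta\cdot(x+ix'))\le h_D(\re\zeta)$ there.

Suppose that $0\in D$, so that $h_D(\re\zeta)\ge c|\zeta|$ on $S_q$. Set $\|P\|_{D,q}:=\sup_{S_q}|P|e^{-h_D(\re\zeta)}$, and let $\ell_q(D)$ be the least $\ell$ such that $|P(i\xi)|\le e^{\ell|\xi|}\|P\|_{D,q}$ for all $\xi\in\R^3$ and all polynomials $P$. Thus $\ell(D)=\ell_1(D)$.

\begin{lemma}\label{length}
Assume that $0\in D$.
\begin{enumerate}
\item[(i)] One has $\ell_q(D)\le\diam D/(2q)$ and $\ell_q(tD)=t\ell_q(D)$ for $t>0$. The map $q\mapsto\ell_q(D)$ is continuous.
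\item[(ii)] For each $\xi\in\R^3$, some measure $\mu$ on $S_q$ with $\|\mu\|_D\le e^{\ell_q(D)|\xi|}$ represents $e^{i\xi\cdot x}$ in $D$.
\item[(iii)] If $0\le r<\ell_q(D)$, there is a unit vector $\theta$ such that, for all large $k$, every measure on $S_q$ representing $e^{ik\theta\cdot x}$ in $D$ satisfies $\|\mu\|_D\ge e^{rk}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The scaling follows from a change of variables. For $\alpha\in\R^3$, put $h^\pm:=(h_D(\alpha)\pm h_D(-\alpha))/2$. Then $h_D(t\alpha)=h^-t+h^+|t|$ for real $t$, and
\[
0\le h^+\le\tfrac12|\alpha|\diam D,\qquad h^+\le Ch_D(\alpha).
\]
Let $\|P\|_{D,q}\le1$ and let $\beta\in\R^3$ satisfy $|\beta|\le qm|\alpha|$. If $w\in\W_{q,m}$, then $w\alpha+i\beta\in S_q$. So Lemma \ref{PL} applies to $e^{-h^-w}P(w\alpha+i\beta)$ with $M=h^+$.

Taking $m=0$, $\beta=0$ and $w=i$, we get $\log|P(i\alpha)|\le h^+/q$, which is the upper bound. Taking $q'>q$, $m=q'/q$ and $w=1$, we get on $S_{q'}$
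\[
\log|P(\alpha+i\beta)|\le(1+\varepsilon)h_D(\alpha),\qquad\varepsilon:=C\big(m-1+q^{-1}\sqrt{m^2-1}\big).
\]
That is, $\|P\|_{(1+\varepsilon)D,q'}\le1$. Hence $\ell_{q'}(D)\le\ell_q(D)\le(1+\varepsilon)\ell_{q'}(D)$, and continuity follows.

(ii) The functions $Pe^{-h_D(\re\zeta)}$ vanish at infinity on $S_q$. By the Hahn--Banach and Riesz theorems, there is $\mu$ with the stated bound such that $P(i\xi)=\int P\,d\mu$ for all $P$. The analytic functions $e^{i\xi\cdot x}$ and $\int e^{\zeta\cdot x}d\mu$ have the same Taylor series at $0$, so they agree in $D$.

(iii) There exist $P$ with $\|P\|_{D,q}=1$, a unit vector $\theta$ and $k_0>0$ such that $|P(ik_0\theta)|>e^{rk_0}$. For $k\ge k_0$, let $n:=\lfloor k/k_0\rfloor$ and $P_n(\zeta):=P(\zeta/n)^n$. By homogeneity, $\|P_n\|_{D,q}=1$. Moreover,
\[
|P_n(ik\theta)|^{1/k}\to|P(ik_0\theta)|^{1/k_0}>e^r\qquad\text{as }k\to\infty.
\]
If $\mu$ represents $e^{ik\theta\cdot x}$, differentiation at $x=0$ gives $|P_n(ik\theta)|=|\int P_n\,d\mu|\le\|\mu\|_D$.
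\end{proof}

If $\mu$ represents $e^{i\xi\cdot x}$ in $D$, then $e^{(i\xi-\zeta)\cdot x_0}d\mu$ represents it in $D+x_0$, with the same norm. By (ii) and (iii), $\ell_q(D)$ is therefore independent of the origin.

Now let $\overline B(x_0,r)\subset D$ and $|\xi|=1$. Evaluating the representation (ii) with $q=1$ at the point $x_0-ir\xi\in D_1$, we obtain $e^r\le e^{\ell(D)}$. Together with (i), this proves \eqref{ellbounds}.

\section{Lack of null controllability}\label{s:neg}

\subsection{The structure of the final states}

For $u^0\in H^{-2}(\R^3)$ and $f\in L^2(0,T;H^{-2}(\R^3))$, consider the scalar problem
\begin{equation}\label{whole}
u_t-\Delta u-K*\Delta u=f\quad\text{in }\R^3\times(0,T),\qquad u(\cdot,0)=u^0 .
\end{equation}
Its unique solution in $L^2(0,T;H^{-2}(\R^3))$ is given by $\F u=e_{|\xi|^2}\F u^0+e_{|\xi|^2}*\F f$. We denote its value at time $T$ by $\U(u^0,f)$. In particular, $\F\,\U(u^0,0)=F(|\xi|^2)\F u^0$.

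Let $u\in L^2(0,T;H^{-1}_{loc}(O))$ solve $u_t=\Delta u+K*\Delta u$ in $O\times(0,T)$, and let $\chi\in C_c^\infty(O)$. Then $\chi u$ solves a problem of the form \eqref{whole}, and
\begin{equation}\label{local}
\chi u(\cdot,T)=\U(\chi u(\cdot,0),f_\chi),\qquad f_\chi:=-(I+K*)(2\nabla\chi\cdot\nabla u+u\Delta\chi).
\end{equation}
The source $f_\chi$ is supported in $\supp\nabla\chi$. If $y$ satisfies \eqref{weak}, we see by taking for $\psi$ a curl that each component $u$ of $\curl y$ is such a local solution. Its initial value is the corresponding component of $\curl y^0$, and $u(\cdot,T)=0$.

\begin{lemma}\label{repr}
Let $q>1$ and $\delta>0$, and let $\Gamma\subset\R^3$ be compact. There exist $C,c>0$ with the following property. If $u^0$ and $f$ are supported in $\Gamma$ and $D$ is a bounded convex open set with $d:=\dist(D,\Gamma)\ge\delta$, then $\U(u^0,f)$ is represented in $D$ by a measure $\mu$ on $S_q$ with
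\[
\|\mu\|_D\le Ce^{-cd}\big(\|u^0\|_{H^{-2}}+\|f\|_{L^2(0,T;H^{-2})}\big).
\]
\end{lemma}

\begin{proof}
By a finite partition of unity, we may assume that the data are supported in a ball of radius $\delta/4$ centered on $\Gamma$. We normalize their norm to $1$. The concentric ball of radius $\delta/2$ is at distance at least $d/2$ from $D$. So there is a unit vector $\nu$ such that $x'\cdot\nu\ge h_D(\nu)+d/2$ on that ball.

Let $\varepsilon:=(q^2-1)/(q^2+1)$ and fix $\sigma>\sigma_0$ such that $|\widehat K(s)|\le\varepsilon$ for $\re s=\sigma$. On this line, the identity $\Lambda=s-\Lambda\widehat K$ gives $\re\Lambda>-\varepsilon|\Lambda|$. In particular, $\Lambda(s)\notin(-\infty,0]$.

Extend $f$ by zero for $t>T$. By \eqref{modebounds}, $u$ extends to a continuous $H^{-2}$-valued function of size $\mathcal O(e^{\sigma_0t})$, and
\[
(\Lambda(s)-\Delta)\widehat u(s)=\Psi(s):=\frac{u^0+\widehat f(s)}{1+\widehat K(s)},\qquad\|\Psi(s)\|_{H^{-2}}\le C .
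\]
We take the Fourier transform in the plane $\nu^\perp$ and solve the resulting ordinary differential equation. This gives Weyl's plane wave expansion: for $x\in D$,
\begin{equation}\label{weyl}
\widehat u(x,s)=\frac1{(2\pi)^2}\int_{\nu^\perp}\frac{e^{\zeta\cdot x}}{2\zeta_\nu}\,\langle\Psi(s),e^{-\zeta\cdot x'}\rangle\,d\eta,\qquad\zeta_\nu:=\sqrt{\Lambda(s)+|\eta|^2},\quad\zeta:=i\eta+\zeta_\nu\nu .
\end{equation}
Write $\zeta=\alpha+i\beta$, so that $\alpha=|\alpha|\nu$. Since $\zeta\cdot\zeta=\Lambda(s)$, we have
\[
|\alpha|^2-|\beta|^2=\re\Lambda\ge-\varepsilon|\Lambda|\ge-\varepsilon(|\alpha|^2+|\beta|^2),
\]
which means that $\zeta\in S_q$. Consequently $|\zeta_\nu|\ge|\alpha|\ge c|\zeta|\ge c(|\eta|+|s|^{1/2})$. By the choice of $\nu$,
\[
e^{h_D(\alpha)}\,|\langle\Psi(s),e^{-\zeta\cdot x'}\rangle|\le C(1+|\zeta|)^2e^{-d|\alpha|/2}.
\]
The integral of the right hand side over $\re s=\sigma$ and $\eta\in\nu^\perp$ is at most $Ce^{-cd}$. We can thus invert the Laplace transform in \eqref{weyl} at $t=T$. The measure $\mu$ is the image, under $(s,\eta)\mapsto\zeta$, of the measure multiplying $e^{\zeta\cdot x}$ in the resulting integral.
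\end{proof}

Take $q=2$ and $D=B(x,\delta)$, and use $|\zeta|^n\le n!\,(\sqrt5/\delta)^ne^{\delta|\re\zeta|}$ on $S_2$. For fixed data supported in $\Gamma$, every derivative $\partial^n$ of order $n$ then satisfies
\begin{equation}\label{deriv}
|\partial^n\,\U(u^0,f)(x)|\le C^{n+1}n!\,e^{-c|x|}\qquad\text{if }\dist(x,\Gamma)\ge2\delta .
\end{equation}

\subsection{Proof of Theorem \ref{geom}(a)}

Place the origin in $D$. By Lemma \ref{length}(i), we can choose $t_0<t_1<t_2<1$, $q>1$ and $r$ such that $\rho<r<\ell_q(t_0D)$. Let $\theta$ be given by Lemma \ref{length}(iii) for $t_0D$.

Let $X$ be the Fr\'echet space of smooth divergence-free fields supported in $\overline{t_2D}$, and assume that all its elements can be steered to zero. Let $X_n$ be the set of $y^0\in X$ for which \eqref{weak} has a solution of norm at most $n$ in $L^2(O\times(0,T))^3$. These sets cover $X$. They are convex and symmetric, and they are closed by weak compactness. By Baire's theorem, one of them is a neighborhood of $0$. Hence there exist $C$ and $N$ such that, for each $y^0\in X$, some solution to \eqref{weak} satisfies
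\[
\|y\|_{L^2(O\times(0,T))}\le C\|y^0\|_{C^N}.
\]
By linearity, this extends to complex data.

Fix a unit vector $\mathbf a\perp\theta$ and $\chi_1\in C_c^\infty(t_2D)$ equal to $1$ on $t_1D$. For $k\ge1$, take $y^0:=\curl(\chi_1e^{ik\theta\cdot x}\mathbf a)$, so that $\curl y^0=k^2e^{ik\theta\cdot x}\mathbf a$ in $t_1D$. The function
\[
u:=e_{k^2}(t)e^{ik\theta\cdot x}-k^{-2}\,\mathbf a\cdot\curl y
\]
is a local solution in $t_1D$, of norm at most $Ck^N$ in $L^2(0,T;H^{-1}(t_1D))$. It satisfies $u(\cdot,0)=0$ and $u(\cdot,T)=F(k^2)e^{ik\theta\cdot x}$.

Apply \eqref{local} with $\chi\in C_c^\infty(t_1D)$ equal to $1$ near $\overline{t_0D}$, and then Lemma \ref{repr}. We find that $F(k^2)e^{ik\theta\cdot x}$ is represented in $t_0D$ by a measure on $S_q$ of norm at most $Ck^N$. By the choice of $\theta$, $|F(k^2)|e^{rk}\le Ck^N$ for all large $k$. Thus $\rho\ge r$, a contradiction. \qed

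\subsection{Compactly supported data}

\begin{prop}\label{compact}
For either system, if some nonzero $y^0\in H(\Omega)$ with compact support in $O$ can be steered to zero, then $\rho>0$.
\end{prop}

\begin{proof}
A compactly supported field with zero divergence and zero curl vanishes. So some component $u^0$ of $\curl y^0$ is nonzero. Take $\chi\in C_c^\infty(O)$ equal to $1$ near $\supp y^0$. By \eqref{local},
\[
w:=\U(u^0,0)=-\U(0,f_\chi).
\]
The data $u^0$ and $f_\chi$ have disjoint compact supports. Hence, for small $\delta$, estimate \eqref{deriv} applies at every point of $\R^3$ to at least one of these two expressions. Therefore $\|\partial^nw\|_{L^1}\le C^{n+1}n!$ for all $n$. Optimizing in $n$, we find $c_1>0$ such that
\begin{equation}\label{product}
|F(|\xi|^2)\,\F u^0(\xi)|=|\F w(\xi)|\le Ce^{-2c_1|\xi|}.
\end{equation}

Choose a unit vector $\theta$ such that the entire function $\Phi(k):=\F u^0(k\theta)$ is not identically zero. For large $M$, the function $e^{iMk}\Phi(k)/(k+i)$ is bounded in the upper half-plane. So $\int_\R|\log|\Phi(k)||(1+k^2)^{-1}dk<\infty$. Consequently, the set $E:=\{k>1:|\Phi(k)|<e^{-c_1k}\}$ satisfies $\int_Edk/k<\infty$, and $|E\cap[3k/4,5k/4]|=o(k)$. For $k>1$ outside $E$, \eqref{product} gives $|F(k^2)|\le Ce^{-c_1k}$.

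Set $\Psi_k(z):=C_1^{-1}F(k^2(1+z/2)^2)$ for $|z|\le1$, with $C_1$ large and fixed. The argument of $F$ stays in $\Theta$, so $|\Psi_k|\le1$ by \eqref{modebounds}. For large $k$, we also have $|\Psi_k|\le e^{-c_1k/2}$ on a subset of $[-1/2,1/2]$ of measure at least $1/2$. The Poisson inequality in the upper half-disk then gives
\[
\log|\Psi_k|\le-ck\qquad\text{on the arc }\{|z|=1/2,\ \pi/4\le\arg z\le3\pi/4\}.
\]
The mean value inequality on $|z|=1/2$ yields $\log|\Psi_k(0)|\le-ck/4$. Hence $\rho>0$.
\end{proof}

\section{Null controllability}\label{s:pos}

\subsection{An interpolation result}

We will obtain solutions with memory from identities that depend holomorphically on a parameter $z$. For $L\ge1$, let $\E_L$ be the space of entire functions $G$ with
\[
\|G\|_L:=\sup_z|G(z)|e^{-L\sqrt{|z|}}<\infty,
\]
and set
\[
\T G(t):=\frac1{2\pi i}\int_{\re s=\sigma_0}e^{st-3L\sqrt s}\,G(\Lambda(s))\,ds .
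\]
For $\re s\ge\sigma_0$ we have $\sqrt{|\Lambda(s)|}\le2\re\sqrt s$, so that $|e^{-3L\sqrt s}G(\Lambda(s))|\le\|G\|_Le^{-L\re\sqrt s}$. Hence $g:=\T G$ is smooth on $\R$, vanishes for $t\le0$, and satisfies
\begin{equation}\label{gbound}
|g(t)|\le C\|G\|_Le^{\sigma_0t},\qquad\widehat g(s)=e^{-3L\sqrt s}G(\Lambda(s))\quad(\re s>\sigma_0).
\end{equation}
Since $s=(1+\widehat K(s))\Lambda(s)$, we also have
\begin{equation}\label{intertwine}
(\T G)'=(I+K*)\,\T(zG)\qquad\text{if }zG\in\E_L .
\end{equation}
The same holds for functions with values in a Hilbert space.

\begin{prop}\label{interp}
Let $L\ge1$.
\begin{enumerate}
\item[(i)] For each $z\in\C$, there is $\kappa_z\in L^2(0,T)$ with $\|\kappa_z\|_{L^2}\le Ce^{12L\sqrt{|z|}}$ and
\begin{equation}\label{eval}
(\kappa_z*\T G)(T)=G(z)\qquad\forall G\in\E_L .
\end{equation}
\item[(ii)] Let $0<\varepsilon<1/2$. There is a Borel map $z\mapsto\kappa_z$ from $\Theta_\varepsilon$ to $L^2(0,T)$ that satisfies \eqref{eval} and
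\[
|(\kappa_z*\T G)(t)|\le|G(z)|+C\|G\|_L\qquad\forall t\in[0,T],\quad\forall G\in\E_L .
\]
\end{enumerate}
The constants $C$ do not depend on $z$ or $G$.
\end{prop}

\begin{proof}
\emph{Step 1: inversion of $\Lambda$.} Put $\sigma:=\sigma_0+1$, and let $z\in\Theta_\varepsilon$ with $|z|$ large. On the disk $|s-z|\le\varepsilon|z|$ we have $\re s\ge\varepsilon|z|\ge\sigma$ and $|\widehat K(s)|<\varepsilon$. By Rouch\'e's theorem, $s-z-z\widehat K(s)$ has exactly one zero $s(z)$ in this disk. It depends continuously on $z$, and
\begin{equation}\label{inverse}
\Lambda(s(z))=z,\qquad\re s(z)\ge\varepsilon|z|,\qquad|s(z)|\le2|z| .
\end{equation}

\emph{Step 2: an a priori estimate.} Let $G\in\E_L$ be nonzero and let $g:=\T G$. For a number $m$ to be fixed independently of $G$, define
\[
I_0:=\int_0^T|g|\,dt,\qquad\mathcal J(s):=\int_T^\infty e^{-st}g(t)\,dt,\qquad N:=\sup_{w\in\W_{1/2,m}}|G(w^2)|e^{-6L|\re w|}.
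\]
On $\W_{1/2,m}$ we have $m\le|w|\le\frac{\sqrt5}2|\re w|$ and $w^2\in\Theta_{1/4}$. In particular, $N$ is finite. Lemma \ref{PL}, applied to $G(w^2)/N$, gives
\begin{equation}\label{Gglobal}
|G(z)|\le Ne^{18Lm+12L\sqrt{|z|}}\qquad\forall z\in\C .
\end{equation}
On the line $\re s=\sigma$, it follows that
\[
|\mathcal J(s)|\le I_0+|\widehat g(s)|\le(I_0+N)e^{18Lm}|e^{24L\sqrt s}|.
\]
By \eqref{gbound}, the function $e^{T(s-\sigma)-24L\sqrt s}\mathcal J(s)$ is bounded and holomorphic for $\re s\ge\sigma$. The maximum principle in this half-plane yields
\begin{equation}\label{tail}
|\mathcal J(s)|\le(I_0+N)\exp\big(18Lm+24L\sqrt{|s|}-T(\re s-\sigma)\big)\qquad(\re s\ge\sigma).
\end{equation}

Now let $w\in\W_{1/2,m}$ and $s:=s(w^2)$, which is defined if $m$ is large. By \eqref{inverse} with $\varepsilon=1/4$, the exponent in \eqref{tail} is at most $52L|w|+\sigma T-T|w|^2/4$. We fix $m$ so large that this is at most $-\log2$ for $|w|\ge m$. Since $\sqrt{|s|}\le2|\re w|$, we obtain from \eqref{gbound} that
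\[
|G(w^2)|e^{-6L|\re w|}\le|\widehat g(s)|\le I_0+\tfrac12(I_0+N).
\]
Hence $N\le3I_0$. Going back to \eqref{Gglobal} and \eqref{tail}, we conclude that, for $z\in\C$ and $\re s\ge\sigma$,
\begin{equation}\label{apriori}
|G(z)|\le Ce^{12L\sqrt{|z|}}\|g\|_{L^2(0,T)},\qquad|\mathcal J(s)|\le Ce^{24L\sqrt{|s|}-T\re s}\|g\|_{L^2(0,T)} .
\end{equation}

\emph{Step 3: construction of $\kappa_z$.} By Riesz' theorem, any linear form on $\E_L$ bounded by $M\|g\|_{L^2(0,T)}$ can be written as $G\mapsto(\kappa*g)(T)$ with $\|\kappa\|_{L^2}\le M$. We always take the $\kappa$ of least norm. It is weakly Borel, hence Borel, in any parameter on which the form depends in a Borel way. The first estimate in \eqref{apriori} now gives (i). It also gives (ii) for $z$ in a bounded set.

For large $z\in\Theta_\varepsilon$, put $s:=s(z)$ and $\kappa^1(t):=e^{3L\sqrt s+s(t-T)}$. Since $e^{3L\sqrt s}\widehat g(s)=G(z)$,
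\[
(\kappa^1*g)(t)=e^{s(t-T)}G(z)-e^{3L\sqrt s-sT}\int_t^\infty e^{s(t-\tau)}g(\tau)\,d\tau .
\]
By \eqref{gbound} and \eqref{inverse}, the last term is bounded by $C\|G\|_L$ on $[0,T]$. At $t=T$ it equals $-e^{3L\sqrt s}\mathcal J(s)$. By \eqref{inverse} and \eqref{apriori}, there is $\kappa^2$ with $\|\kappa^2\|_{L^2}\le C$ and $(\kappa^2*g)(T)=e^{3L\sqrt s}\mathcal J(s)$ for all $G$. Then $\kappa_z:=\kappa^1+\kappa^2$ has the required properties.
\end{proof}

\subsection{Proof of Theorem \ref{geom}(b)}

Place the origin in $\Omega$. By Lemma \ref{length}(i), there exist $t_0>1$ and $q<1$ such that $D:=t_0\co\Omega$ satisfies $\ell_q(D)<\rho$. Note that $\overline\Omega\subset D$.

We first reach the exponentials $e^{\zeta\cdot x}$ with $\zeta\in S_q$. Let $2\varepsilon:=(1-q^2)/(1+q^2)$ and $z_\zeta:=\zeta\cdot\zeta$. Then $\re z_\zeta\ge2\varepsilon|\zeta|^2$, and so $z_\zeta\in\Theta_\varepsilon$. For $\zeta\ne0$, set
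\[
G_{\zeta,x}(z):=\sum_{n\ge0}\Big(\frac z{z_\zeta}\Big)^n\Big(\frac{(\zeta\cdot x)^{2n}}{(2n)!}+\frac{(\zeta\cdot x)^{2n+1}}{(2n+1)!}\Big),
\]
and set $G_{0,x}(z):=\cosh(x_1\sqrt z)$. We have
\[
\Delta_xG_{\zeta,x}=zG_{\zeta,x},\qquad G_{\zeta,x}(z_\zeta)=e^{\zeta\cdot x},\qquad|G_{\zeta,x}(z)|\le(1+|\zeta||x|)\,e^{|x|\sqrt{|z|/(2\varepsilon)}} .
\]
Take $L:=1+\sup_D|x|/\sqrt{2\varepsilon}$. Then $x\mapsto G_{\zeta,x}$ is smooth from $D$ to $\E_L$. With the functions of Proposition \ref{interp}(ii), put
\[
u_\zeta(x,t):=(\kappa_{z_\zeta}*\T G_{\zeta,x})(t).
\]
By \eqref{intertwine}, $u_\zeta$ solves $u_t=\Delta u+K*\Delta u$ in $D\times(0,T)$. Moreover,
\[
u_\zeta(\cdot,0)=0,\qquad u_\zeta(x,T)=e^{\zeta\cdot x},\qquad|u_\zeta|\le|e^{\zeta\cdot x}|+C(1+|\zeta|)\le Ce^{h_D(\re\zeta)} .
\]

For $\xi\in\R^3$, integrate $u_\zeta$ against the measure of Lemma \ref{length}(ii). The result is a continuous distributional solution, bounded by $Ce^{\ell_q(D)|\xi|}$, that goes from $0$ to $e^{i\xi\cdot x}$. Convolve it in space with $\vartheta(x)e^{i\xi\cdot x}$, where $\vartheta$ is a fixed mollifier of integral $1$ and small support. This does not change the initial and final values near $\overline\Omega$. We obtain a solution $U_\xi$ in $Q$ with
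\begin{equation}\label{Uxi}
U_\xi(\cdot,0)=0,\qquad U_\xi(x,T)=e^{i\xi\cdot x},\qquad|\partial^n_xU_\xi|\le C_n(1+|\xi|)^ne^{\ell_q(D)|\xi|}\quad\text{in }\overline Q .
\end{equation}

Now let $y^0\in H(\Omega)$. Its extension by zero to a cube containing $\overline\Omega$ is divergence-free and has zero mean. So it has a Fourier series $\sum_{\xi\ne0}c_\xi e^{i\xi\cdot x}$ with $\xi\cdot c_\xi=0$. The vectors $a_\xi:=i\xi\times c_\xi/|\xi|^2$ satisfy $\curl(e^{i\xi\cdot x}a_\xi)=c_\xi e^{i\xi\cdot x}$. Define
\[
y:=\sum_{\xi\ne0}e_{|\xi|^2}(t)\,c_\xi e^{i\xi\cdot x}-\sum_{\xi\ne0}F(|\xi|^2)\curl(U_\xi a_\xi).
\]
By \eqref{modebounds}, the first series converges in $L^2(0,T;H^1)\cap C^0([0,T];L^2)$. Since $\rho>\ell_q(D)$, \eqref{Uxi} shows that the second converges uniformly with all its space derivatives. The field $y$ is divergence-free and solves the equation with $p=0$. It satisfies $y(\cdot,0)=y^0$ and $y(\cdot,T)=0$. We take its real part, and let $v$ be the trace on $\Sigma$. \qed

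\subsection{Proof of Theorem \ref{geom}(c)}\label{s:arb}

We begin with \eqref{distr}. Let $Bv$ be the orthogonal projection of $v1_\omega$ onto $H(\Omega)$, and let $\Pi_n$ be the orthogonal projection onto the span of the $\phi_j$ with $\lambda_j\le n^2$. The spectral inequality of \cite{CL} states that there is $c_0=c_0(\Omega,\omega)>0$ such that
\begin{equation}\label{spectral}
\|\phi\|\le e^{c_0n}\|\phi\|_{L^2(\omega)}\qquad\forall\phi\in\Pi_nH(\Omega),\quad\forall n\ge1 .
\end{equation}
By duality, for each $f\in H(\Omega)$ there is $u\in L^2(\omega)^3$ with $\Pi_nBu=\Pi_nf$ and $\|u\|_{L^2(\omega)}\le e^{c_0n}\|f\|$.

Fix $j$ and put $f_0:=\phi_j$. For $n\ge1$, let $u_n$ be the function just described for $f=f_{n-1}$ if $n\in\{1,2,4,8,\dots\}$, and let $u_n:=0$ otherwise. Then set
\[
f_n:=A^{-1}(f_{n-1}-Bu_n).
\]
If $n'$ is the largest power of $2$ not exceeding $n$, then $\Pi_{n'}f_n=0$. Hence $\|f_n\|\le4n^{-2}\|Af_n\|$. Furthermore, $\|Af_n\|\le e^{(c_0+1)n}\|f_{n-1}\|$ if $n$ is a power of $2$, and $\|Af_n\|=\|f_{n-1}\|$ otherwise. The powers of $2$ up to $n$ add up to less than $2n$. With $M_0:=2e^{c_0+1}$, we deduce that
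\[
\|f_n\|\le\frac{M_0^{2n}}{(n!)^2},\qquad\|Af_{n+1}\|+\|u_{n+1}\|_{L^2(\omega)}\le C\frac{M_0^{4n}}{(n!)^2}.
\]
Therefore
\[
X(z):=\sum_{n\ge0}(-z)^nf_{n+1}\qquad\text{and}\qquad Z(z):=\sum_{n\ge0}(-z)^nu_{n+1}
\]
are entire with values in $D(A)$ and $L^2(\omega)^3$, and are bounded by $Ce^{2M_0^2\sqrt{|z|}}$ uniformly in $j$. The recursion gives $(z+A)X+BZ=\phi_j$. Thus $Y_j:=\phi_j-(z+\lambda_j)X$ and $Z_j:=(z+\lambda_j)Z$ satisfy
\[
(z+A)Y_j(z)=BZ_j(z),\qquad Y_j(-\lambda_j)=\phi_j .
\]

Take $L:=2M_0^2+1$. Then $zY_j$, $AY_j$ and $Z_j$ have finite $\E_L$ norms, and $\|Z_j\|_L\le C(1+\lambda_j)$. With $\kappa:=\kappa_{-\lambda_j}$ from Proposition \ref{interp}(i), define
\[
y_j:=\re(\kappa*\T Y_j),\qquad v_j:=\re\big(\kappa*(I+K*)\T Z_j\big).
\]
By \eqref{intertwine}, $y_j'+Ay_j+K*Ay_j=Bv_j$. By \eqref{gbound} and Proposition \ref{interp}(i),
\begin{equation}\label{reach}
y_j(0)=0,\qquad y_j(T)=\phi_j,\qquad\|v_j\|_{L^2(\omega\times(0,T))}\le C(1+\lambda_j)e^{12L\sqrt{\lambda_j}} .
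\end{equation}
The number $\ell^*:=12L$ depends only on $\Omega$ and $\omega$. If $\rho>\ell^*$, the series
\[
v:=-\sum_jF(\lambda_j)(y^0,\phi_j)\,v_j
\]
converges in $L^2(\omega\times(0,T))^3$ for every $y^0\in H(\Omega)$. By \eqref{expansion}, this control steers $y^0$ to zero.

For \eqref{bdry}, we enlarge $\Omega$ across $\gamma$ to a smooth bounded domain $\widetilde\Omega$ such that $\partial\Omega\setminus\gamma\subset\partial\widetilde\Omega$ and $\omega:=\widetilde\Omega\setminus\overline\Omega\ne\emptyset$. We extend $y^0$ by zero, steer it to zero in $\widetilde\Omega$ from $\omega$, and restrict the solution to $\Omega$. \qed

\subsection{Proof of Theorem \ref{main} and Corollary \ref{convex}}

The corollary follows from Theorem \ref{geom}(a), (b) and \eqref{ellbounds}.

In Theorem \ref{main}, (i) implies (iii) by Proposition \ref{compact}, and (iii) clearly implies (ii). If $\rho>0$, a ball of radius less than $\rho$ is null-controllable from its whole boundary, so (ii) implies (i). If $\rho=\infty$, Theorem \ref{geom}(c) applies to every $\Omega$ and $\gamma$. If $\rho<\infty$, null controllability fails in any ball of radius larger than $\rho$. \qed

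\section{Regular kernels}\label{s:reg}

\subsection{A formula for $F$}\label{s:formula}

Let $K\in C^\infty([0,T])$ and put $\sD f:=(K*f)'=K(0)f+K'*f$. The function $K^{*n}$ vanishes at $0$ to order at least $n-1$, and $(K^{*(j+m)})^{(j)}=\sD^jK^{*m}$ for $m\ge1$. By \eqref{series},
\[
F(\lambda)=e^{-\lambda T}+\sum_{n\ge1}\frac{(-\lambda)^n}{n!}\int_0^Te^{-\lambda\tau}\tau^nK^{*n}(T-\tau)\,d\tau .
\]
We integrate the $n$-th term by parts $n-1$ times; there are no boundary terms. Leibniz' rule, with $n=j+m$, then gives
\begin{equation}\label{FW}
F(\lambda)=e^{-\lambda T}+\lambda\int_0^Te^{-\lambda\tau}\,\tau W_K(\tau)\,d\tau,
\end{equation}
\begin{equation}\label{WK}
W_K(\tau):=\sum_{m\ge1}\sum_{j\ge0}(-1)^m\binom{j+m-1}j\frac{\tau^j}{(j+1)!}\,(\sD^jK^{*m})(T-\tau).
\end{equation}
This series converges in $C^\infty([0,T])$. Indeed, the binomial coefficient is at most $2^{j+m}$, the operator $\sD$ is bounded on each $C^k([0,T])$, and $\|K^{*m}\|_{C^k}\le C_k^m/m!$. Since $R=\sum_{m\ge1}(-1)^{m-1}K^{*m}$, we have $W_K(0)=-R(T)$.

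\subsection{Proof of Theorem \ref{analytic}}

\emph{Step 1.} We claim that, for some integer $N\ge1$,
\begin{equation}\label{elliptic}
\lambda^NF(\lambda)\ \text{has a finite nonzero limit as }|\lambda|\to\infty,\ \lambda\in\Theta .
\end{equation}
This implies $\rho=0$.

Assume (H1). For $n\ge1$, the function $tK^{*n}=n(tK)*K^{*(n-1)}$ is continuous on $[0,T]$ and bounded by $Cn4^{-n}$. Also, $\|K^{*n}\|_{L^1(0,T)}\le C4^{-n}$. For nonzero $\lambda\in\Theta$, the functions $b_n$ in \eqref{series} satisfy
\[
\int_0^\infty b_n\,dt=1,\qquad\int_0^\infty|b_n|\,dt\le2^{n+1},\qquad|tb_n(t)|\le(n+1)2^{n+1}.
\]
As $|\lambda|\to\infty$, they form an approximate identity and $tb_n\to0$ pointwise. Hence
\[
T(b_n*K^{*n})(T)=\big((tb_n)*K^{*n}\big)(T)+\big(b_n*(tK^{*n})\big)(T)
\]
is bounded by $Cn2^{-n}$ and tends to $TK^{*n}(T)$. Summing over $n$, we get $\lambda F(\lambda)\to-R(T)\ne0$.

Assume (H2). Then $K$ and $K'$ are holomorphic and bounded in a bounded convex complex neighborhood of $[0,T]$. If convolutions are taken along segments, the estimates for \eqref{WK} remain valid there. So $W_K$ is analytic on $[0,T]$. If $K(0)\ne0$, then $TW_K(T)=1-e^{TK(0)}\ne0$. If $K$ has a zero of order $k\ge1$ at $0$, the term $(j,m)=(0,1)$ in \eqref{WK} has a zero of order $k$ at $\tau=T$, and all other terms vanish there to higher order.

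In both cases $W_K\not\equiv0$. Thus $W_K(\tau)=w_0\tau^n+\mathcal O(\tau^{n+1})$ for some $n\ge0$ and $w_0\neq0$. By \eqref{FW}, $\lambda^{n+1}F(\lambda)\to(n+1)!\,w_0$. This proves the claim.

\emph{Step 2.} Choose $k_0>0$ such that $|F(k^2)|^{-1}\le C|k|^{2N}$ for $|k|\ge k_0$ and $|\arg k|\le\pi/6$. Let $\mathcal M$ be the tempered distribution with $\F\mathcal M=1_{\{|\xi|>k_0\}}/F(|\xi|^2)$. We insert a factor $e^{-\varepsilon|\xi|}$, use polar coordinates, rotate the contours and let $\varepsilon\to0$. This gives, for $x\ne0$,
\[
\mathcal M(x)=\frac1{4\pi^2i|x|}\sum_\pm\pm\int_{k_0+e^{\pm i\pi/6}\R_+}\frac{ke^{\pm ik|x|}}{F(k^2)}\,dk .
\]
Replacing $|x|$ by $\sqrt{x\cdot x}$, we see that $\mathcal M$ has a bounded holomorphic extension to $\{|\re x|>\delta/2,\ |\im x|<\delta/20\}$, for each $\delta>0$. By Cauchy's estimates,
\begin{equation}\label{Mbound}
|\partial^n\mathcal M(x)|\le C_\delta^{n+1}n!\qquad\text{for }|x|\ge\delta .
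\end{equation}

\emph{Step 3.} Suppose that $y^0$ can be steered to zero. Let $u^0$ be a component of $\curl y^0$, let $x_0\in O$, and let $\chi\in C_c^\infty(O)$ be equal to $1$ near $x_0$. By \eqref{local},
\[
w:=\U(\chi u^0,0)=-\U(0,f_\chi)\in H^{-1}(\R^3).
\]
By \eqref{deriv}, $w$ is analytic near some closed ball $\overline B(x_0,3\delta)$, and it coincides with a Schwartz function outside a compact set. The Fourier transform of $\chi u^0-\mathcal M*w$ (space convolution) has compact support, so this difference is entire. It remains to show that $\mathcal M*w$ is analytic in $B(x_0,\delta)$.

We use Ehrenpreis' cut-off functions \cite[Section 1.4]{H}. These are $\chi_n\in C_c^\infty(B(x_0,3\delta))$, equal to $1$ on $B(x_0,2\delta)$, whose derivatives of order $j\le2n$ are bounded by $(Cn)^j$. For $n\ge2N+4$, write
\[
\partial^n(\mathcal M*w)=\mathcal M*\partial^n(\chi_nw)+(\partial^n\mathcal M)*((1-\chi_n)w).
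\]
The first term is bounded by $C\|\chi_nw\|_{C^{n+2N+4}}\le C^{n+1}n^n$. In $B(x_0,\delta)$, the second is bounded by $C^{n+1}n^n$ because of \eqref{Mbound}. Hence $u^0$ is analytic near $x_0$. Thus $-\Delta y^0=\curl\curl y^0$ is analytic in $O$, and so is $y^0$ by elliptic regularity. \qed

\subsection{Proof of Theorem \ref{values}}

We look for $\widetilde K=K+J$, where $J$ is smooth and vanishes on $[0,T-\delta]$. Since $\delta<T/2$, we have $J*J=0$ on $[0,T]$, and so $\widetilde K^{*n}=K^{*n}+nK^{*(n-1)}*J$. Differentiating $j$ times with $n=j+m$, we see that passing from $K$ to $\widetilde K$ adds $(j+m)\sD^j(K^{*(m-1)}*J)$ to the factor $\sD^jK^{*m}$ in \eqref{WK}. Here $\sD$ is still the operator associated with $K$, and $K^{*0}*J:=J$.

The terms with $m=1$ contribute $-\sum_j\tau^j\sD^jJ/j!$, and $\sD^j-K(0)^jI$ is a convolution with a smooth function. The terms with $m\ge2$ are also convolutions of $J$ with smooth functions. All the series converge in $C^\infty$, as before. Therefore, with $t=T-\tau$,
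\begin{equation}\label{volterra}
W_{\widetilde K}(\tau)-W_K(\tau)=-e^{\tau K(0)}J(t)+\int_0^t\mathcal N(t,s)J(s)\,ds,
\end{equation}
where $\mathcal N$ is smooth for $0\le s\le t\le T$ and depends only on $K$ and $T$.

Define the smooth function
\[
W_*(\tau):=\tau\ \ \text{if }r=0,\qquad W_*(\tau):=\tau^{-5/2}e^{-r^2/(4\tau)}\ \ \text{if }0<r<\infty,\qquad W_*:=0\ \ \text{if }r=\infty .
\]
Let $\chi\in C_c^\infty([0,\delta))$ be equal to $1$ near $0$, with $0\le\chi\le1$. Requiring the right hand side of \eqref{volterra} to equal $\chi(\tau)(W_*-W_K)(\tau)$ is a Volterra equation of the second kind for $J$. Its solution is smooth and vanishes on $[0,T-\delta]$. For this choice, $W_{\widetilde K}=W_*$ near $0$.

By \eqref{FW}, as $\lambda\to+\infty$, the function $F$ associated with $\widetilde K$ equals
\[
2\lambda^{-2},\qquad\frac{2\sqrt\pi}r\,\lambda e^{-r\sqrt\lambda},\qquad0
\]
in the three respective cases, up to $\mathcal O(e^{-c\lambda})$. Hence $\rho(\widetilde K,T)=r$.

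Finally, let $\delta\to0$. By Gronwall's lemma, $J$ stays bounded, so the integral in \eqref{volterra} is $\mathcal O(\delta)$. Since $W_*(0)=0$ and $W_K(0)=-R(T)$, we get $J(T-\tau)=-\chi(\tau)R(T)+o(1)$ uniformly. For $K(t)=be^{-at}$, this gives
\[
\widetilde K\ge be^{-aT}(1-e^{-bT})-o(1)>0\qquad\text{on }[T-\delta,T].\qquad\qed
\]

\section{Additional comments and questions}\label{s:com}

\subsection{The heat equation with memory}

Theorems \ref{main}, \ref{geom} and \ref{analytic} also hold for $y_t-\Delta y-K*\Delta y=0$ in $\Omega\subset\R^3$, and for its distributed version, with data in $L^2(\Omega)$. This is the equation for which the question in \cite[Section 4.2]{FMS} was stated. In the proofs, one works with $y$ instead of $\curl y$, takes $y^0=\chi_1e^{ik\theta\cdot x}$ in Theorem \ref{geom}(a), and replaces $\curl(U_\xi a_\xi)$ by $c_\xi U_\xi$, including $\xi=0$. The inequality \eqref{spectral} for the Dirichlet Laplacian can be found in \cite{LZ}.

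\subsection{Approximate controllability}

The construction leading to \eqref{reach} uses no assumption on $\rho$. So, for every $K\in L^1(0,T)$, all finite sums of Stokes eigenfunctions can be reached from zero in \eqref{distr}, and can be steered to zero. In particular, \eqref{distr} is approximately controllable, and the analytic data allowed by Theorem \ref{analytic} include a dense set of controllable ones.

\subsection{Dependence on the final time}

By \eqref{series}, $\lambda e_\lambda-b_0\to-R$ in $L^1(0,T)$ as $\lambda\to+\infty$, and hence almost everywhere along a sequence. Thus $\rho(K,t)=0$ for almost every $t\in(0,T)$ such that $R(t)\neq0$. Every nonzero integrable kernel therefore destroys boundary null controllability for a set of final times of positive measure.

Note also that our positive results only concern the equality $y(\cdot,T)=0$. We do not claim that the fluid remains at rest after $T$.

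\subsection{Open questions}

The equality case in Corollary \ref{convex} remains open. For non-convex domains or smaller control sets, Theorem \ref{geom} leaves a range of values of $\rho$ undecided, and we do not know whether a single threshold exists. It would also be interesting to compute $\ell(D)$ for convex sets other than balls.

\end{document}
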